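# Global minimax risk in the uniform deconvolution model

Claude

*Autonomous unpublished manuscript*

A density on the line is to be estimated from observations blurred by uniform noise. We determine the order of the minimax $L_p$ risk, $1\le p<\infty$, over the densities in a sufficiently large $L_p$ smoothness ball whose tails lie below a given envelope $H$. The rate of the pointwise theory persists if and only if $\int H^{p/2}<\infty$. With two derivatives in $L_2$ and no tail condition, the minimax mean integrated squared error has order $n^{-4/11}$ instead of $n^{-4/7}$, and no linear estimator does better than $n^{-1/3}$. A smoothed isotonic estimator, with a bandwidth depending on the class, attains the minimax rate for every envelope. We also find the exact local minimax constant in $L_2$, for integer smoothness, around densities that have a finite mean and are continuous and positive inside an interval of support.

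*Key Words and Phrases:* minimax lower bound, isotonic regression, heavy tails, linear estimator, Pinsker constant.

## 1 Introduction

In many inverse problems, estimating a function at a point and estimating it globally lead to the same rate of convergence. Deconvolution with uniform noise is an exception. The noise erases every periodic component of period one and mean zero, so a pattern that repeats over a long stretch of the line is almost invisible in the data. Such a pattern contributes little to the error at any one point, but it can dominate an integrated error.

GROENEBOOM and JONGBLOED (2003) studied two estimators of a twice differentiable density $f$ in this model. One is linear in the empirical distribution. The other smooths the maximum likelihood estimator (MLE) of the distribution function $F$, and was analysed for densities bounded away from zero on a compact support. Both converge pointwise at rate $n^{-2/7}$, and the authors favour the second, partly because it is a true density. VAN ES (2011) showed that its variance factor is $F(1-F)$ and reproduced this factor by combining two inversion formulas. His expansion of the mean integrated squared error (MISE) requires $\int F(1-F)<\infty$. We ask how far these results can be taken when the error is measured on the whole line.

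HALL and MEISTER (2007) and MEISTER (2008) showed that zeros of the error characteristic function slow down the $L_2$ rate over certain classes. For uniform noise and Sobolev classes, FEUERVERGER, KIM and SUN (2008) obtained the standard $L_2$ rate under two bounded moments. The closest work to ours is BELOMESTNY and GOLDENSHLUGER (2021). They show that any moment of order greater than one suffices, and give lower bounds showing that moment conditions are needed. GOLDENSHLUGER and KIM (2021) treat the pointwise risk. The effect of tails on $L_p$ rates is also known for direct observations (JUDITSKY and LAMBERT-LACROIX, 2004) and for noise without Fourier zeros (LEPSKI and WILLER, 2019).

To our knowledge, matching bounds for uniform noise over Sobolev or Nikolskii balls have not been available once the standard rate fails. We obtain them, with no logarithmic gap, for all $1\le p<\infty$ and all tail envelopes. The main tool is a risk bound for a smoothed isotonic estimator that holds for every density. Under $L_2$ loss and tails of index below one, this estimator beats every linear estimator by a power of $n$. For light tails we show that the factor $\int F(1-F)$ cannot be improved in the local minimax sense.

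## 2 Uniform deconvolution under a tail envelope

We observe $Z_i=X_i+Y_i$, $i=1,\dots,n$. All the $X_i$ and $Y_i$ are independent, $Y_i$ is uniform on $[0,1)$, and $X_i$ has density $f$ and distribution function $F$. Writing $\nabla\Phi(z)=\Phi(z)-\Phi(z-1)$, the density of $Z_i$ is $g_f=\nabla F$.

Fix $1\le p<\infty$ and $\beta>0$, let $\ell=\lceil\beta\rceil-1$, and define the Nikolskii seminorm
$$[f]_\beta=\sup_{y\ne0}|y|^{\ell-\beta}\,\|f^{(\ell)}(\cdot+y)-f^{(\ell)}\|_p .$$
For integer $\beta$ and $p>1$ this equals $\|f^{(\beta)}\|_p$. Treating $|y|\le h$ and $|y|>h$ separately gives
$$\|u^{(j)}\|_p\le Ah^{-j}\ \ (j=\ell,\ell+1)\quad\Longrightarrow\quad [u]_\beta\le 2Ah^{-\beta}.\tag{1}$$

The tails are described by a function satisfying the following condition.

**(H)** $H:[0,\infty)\to[0,1]$ is continuous and nonincreasing, and $H(1)=1$.

Let $\mathcal F$ be the class of densities with $[f]_\beta\le L$ and
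$$P(|X|>x)\le H(x),\qquad x\ge0.\tag{2}$$
The choice $H\equiv1$ imposes no tail condition. The minimax risk is
$$R_n=\inf_{f_n}\sup_{f\in\mathcal F}\big(E\|f_n-f\|_p^p\big)^{1/p}.$$

For $n^{-1/3}\le h\le1$, put $\delta=(nh^3)^{-1/2}$. Let $T_h\ge1$ be the unique solution of $\delta T=\sqrt{H(T)}$, and set
$$s(h)=\delta\Big(\int_0^{T_h}H(x)^{p/2}\,dx\Big)^{1/p}.\tag{3}$$
With $T=T_h$ we have $s(h)^p=H(T)^{p/2}\,T^{1-p}\cdot T^{-1}\int_0^TH^{p/2}$. Hence $s$ is continuous and nonincreasing, and $s(n^{-1/3})=1$. There is therefore a unique $h_n\in[n^{-1/3},1]$ with
$$s(h_n)=h_n^\beta .$$

THEOREM 1. *There is an $L_0=L_0(\beta,p)$ such that, for $L\ge L_0$, every $H$ satisfying* (H) *and every $n$,*
$$c\,h_n^\beta\le R_n\le C\,h_n^\beta .$$
*The positive constants $c$ and $C$ depend only on $\beta,p,L$. The lower bound remains valid if $\mathcal F$ is restricted to densities on $[0,\infty)$.*

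COROLLARY 1. *Let $L\ge L_0$.*

*(i) $R_n=O(n^{-\beta/(2\beta+3)})$ if and only if $\int_0^\infty H^{p/2}<\infty$.*

*(ii) Let $H(x)=\min(1,x^{-q})$ with $q\ge0$, and put $\gamma=(1+q-1/p)/(2+q)$. Then*
$$R_n\asymp\begin{cases}n^{-\beta\gamma/(\beta+3\gamma)},&q<2/p,\\[2pt] \{n^{-1}(\log n)^{2/p}\}^{\beta/(2\beta+3)},&q=2/p,\\[2pt] n^{-\beta/(2\beta+3)},&q>2/p.\end{cases}$$

PROOF. If the integral in (i) is finite, then $s(h)\asymp\delta$. Otherwise $s(h)/\delta\to\infty$ as $nh^3\to\infty$, which forces $n^{1/(2\beta+3)}h_n\to\infty$. In (ii), $T_h=(nh^3)^{1/(2+q)}$. In the three cases $s(h)$ has order $(nh^3)^{-\gamma}$, $\delta(1+\log T_h)^{1/p}$ and $\delta$, respectively. □

EXAMPLE 1. Take $p=\beta=2$. The minimax MISE has order $n^{-4/7}$ for exponential tails, $(n^{-1}\log n)^{4/7}$ for Cauchy tails, $n^{-1/2}$ for $q=1/2$, and $n^{-4/11}$ without a tail condition. Knowing that $X\ge0$, as Groeneboom and Jongbloed assume, changes none of these rates.

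Sections 3 and 4 introduce the estimator and bound its risk. Section 5 completes the proof of Theorem 1 and treats linear estimators. Section 6 gives the exact constant. The letters $c,C$ denote positive constants that may change from line to line.

## 3 An isotonic estimator $\check F$

Let $U_i$ be the fractional part of $Z_i$. Given $X_i$, it is uniform on $[0,1)$, so $U_i$ and $X_i$ are independent. Also, $Z_i$ is the first point of $U_i+\mathbb Z$ at or to the right of $X_i$. We therefore observe all the indicators
$$1\{X_i\le U_i+j\}=1\{Z_i\le U_i+j\},\qquad j\in\mathbb Z .$$
This is the interval censoring representation described in GROENEBOOM and JONGBLOED (2025).

We pool these indicators and compute their isotonic regression on the points $U_i+j$, ignoring the dependence between indicators with the same $i$. This is the pseudo-likelihood method studied for panel count data by WELLNER and ZHANG (2000). Other convex minorant estimators for deconvolution appear in VAN ES and VAN ZUIJLEN (1996).

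The points $U_i+j$ are almost surely distinct. List them in increasing order as $(x_k)_{k\in\mathbb Z}$, with indicators $\Delta_k$. Then $x_{k+n}=x_k+1$ and $\Delta_{k+n}\ge\Delta_k$. Let $\Gamma_k=\sum_{l<k}\Delta_l$, let $\check\Gamma$ be its greatest convex minorant, and define
$$\check F(x)=\check\Gamma_{k+1}-\check\Gamma_k,\qquad x_k\le x<x_{k+1}.$$
Since $\Delta_k=0$ far to the left and $\Delta_k=1$ far to the right, $\check F$ is a distribution function. When $F$ is concentrated on $[0,1]$, its values at the $U_i$ are those of the current status MLE.

Call $x_k$ a *contact point* if $\check\Gamma_k=\Gamma_k$. Call $[a,b)$ a *block* if $a<b$ are successive contact points. The function $\check F$ is constant on each block. Let $\nu$ and $\xi$ be the measures that give $x_k$ the masses $1/n$ and $\{\Delta_k-F(x_k)\}/n$, respectively. The function
$$D(y)=n^{-1}\sum_{x_k<y}\{\Delta_k-\check F(x_k)\}$$
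is nonnegative and vanishes at contact points. It satisfies
$$D(y)-D(x)=\xi[x,y)-\int_{[x,y)}(\check F-F)\,d\nu,\qquad x\le y.\tag{4}$$

LEMMA 1. *Every block has length at most one. If $\check F=\lambda$ on the block $[a,b)$, then*
$$\begin{aligned}\{\lambda-F(y)\}\,\nu[a,y)&\le\xi[a,y),&&y>a,\\ \{\lambda-F(y)\}\,\nu[y,b)&\ge\xi[y,b),&&y<b.\end{aligned}\tag{5}$$

PROOF. Suppose $a=x_k$ and $b=x_l$ with $l-k>n$. Since $\Gamma>\check\Gamma$ strictly between $k$ and $l$,
$$\Gamma_{k+n}-\Gamma_k>n\lambda>\Gamma_l-\Gamma_{l-n}.$$
This is impossible, because $\Delta_{j+n}\ge\Delta_j$ makes $\Gamma_{j+n}-\Gamma_j$ nondecreasing in $j$. The inequalities (5) follow from (4), the facts $D\ge0$ and $D(a)=D(b)=0$, and the monotonicity of $F$ and $\check F$. □

## 4 Density estimation based on $\check F$

We use the following condition on the kernel.

**(K)** $K$ vanishes outside $[-1,1]$, has a Lipschitz derivative on $\mathbb R$, and satisfies $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\ell$.

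With $K_h(u)=h^{-1}K(u/h)$, put
$$\check f_h(t)=\int K_h(t-x)\,d\check F(x),\qquad f_h=K_h*f .$$
For $\beta\le2$ the biweight kernel is allowed, and then $\check f_h$ is a probability density. See MAMMEN (1991) for the smoothing of isotonic estimators in regression.

THEOREM 2. *Let $K$ satisfy* (K).

*(i) If $H$ satisfies* (H), *$f$ is any density satisfying* (2), *and $n^{-1/3}\le h\le1$, then*
$$E\|\check f_h-f_h\|_p^p\le C\,s(h)^p,$$
*where $C$ depends only on $p$ and $K$.*

*(ii) If $f$ is continuous and positive at $t$, $h\to0$ and $nh^3\to\infty$, then*
$$\sqrt{nh^3}\,\{\check f_h(t)-f_h(t)\}\xrightarrow{\mathcal D}N\Big(0,\ F(t)\{1-F(t)\}\int K'(u)^2du\Big).$$

REMARK. By (ii), $\check f_h$ has the same pointwise limit as the smoothed MLE. In (i) we may take $H(x)=P(|X|>x-1)$. For $p=2$ this gives the bound $C(1+E|X|)/(nh^3)$, so a bounded first moment already yields the standard $L_2$ rate.

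The proof rests on a local estimate. Let $\mathcal A_h$ be the event that $|\nu(I)-|I||\le h/2$ for all bounded intervals $I$. Since $\nu$ is the periodic extension of the empirical measure of the $U_i$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives
$$P(\mathcal A_h^c)\le2e^{-nh^2/8}\le 2e^{-n^{1/3}/8}.\tag{6}$$
Define
$$M_h(t)=\sup_I\frac{|\xi(I)|}{\max(h,|I|)},$$
where $I$ runs over the subintervals of $[t-2,t+2]$ with an endpoint in $[t-2h,t+2h]$. Put also
$$\rho=\sup_{I\subset[t-h,t+h]}\big|\nu(I)-|I|\big|,\qquad \mu=F(t+2h)-F(t-2h),$$
the supremum again being over intervals.

LEMMA 2. *Let $n^{-1/3}\le h\le 1$, $M=M_h(t)$ and $W=[t-h,t+h]$.*

*(i) On $\mathcal A_h$, for all $x\in W$,*
$$F(x-h)-2M\le\check F(x)\le F(x+h)+2M.$$

*(ii) On $\mathcal A_h$, at least one of the following holds:*

- *(a) $\check F$ is constant on $W$ and $F(t+h)-F(t-h)\le4M$;*
- *(b) $D\le10hM$ on $W$.*

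*(iii) Suppose $1/(nh)\le v\le1$ and $\min\{F(t+2),1-F(t-2)\}\le v$. Then*
$$EM^p\le C(h\delta\sqrt v)^p,\qquad E\,|\check f_h(t)-f_h(t)|^p1_{\mathcal A_h}\le C(\delta\sqrt v)^p .$$

PROOF. Take $x\in W$. Let $[a,b)$ be its block and put $\lambda=\check F(x)$. By Lemma 1 this block lies in $[t-2,t+2]$. On $\mathcal A_h$ we have $\nu(I)\ge|I|/2$ whenever $|I|\ge h$. Part (i) now follows from (5) with $y=x\pm h$.

For (ii), apply (5) with $y=t\mp h$ to obtain
$$a\le t-2h\ \Rightarrow\ \lambda\le F(t-h)+2M,\qquad b\ge t+2h\ \Rightarrow\ \lambda\ge F(t+h)-2M .$$
If both premises hold for some $x\in W$, we get (a). Otherwise each $x\in W$ satisfies at least one of
$$\{a>t-2h\text{ and }F(x)\le\lambda+2M\},\qquad\{b<t+2h\text{ and }F(x)\ge\lambda-2M\}.$$
In the first case, (4) gives
$$D(x)=\xi[a,x)+\int_{[a,x)}(F-\lambda)\,d\nu\le3hM+2M\cdot\tfrac72h=10hM.$$
In the second, the same bound follows from $D(x)=-\xi[x,b)+\int_{[x,b)}(\lambda-F)\,d\nu$.

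For (iii), note that $F(1-F)\le v$ on $[t-2,t+2]$ and that $\mu\le v$. Let $I\subset[t-2,t+2]$ be a half-open interval with $h\le|I|\le1$. Each observation contributes at most one point to $I$. Thus $n\xi(I)$ is a sum of $n$ independent centred variables, bounded by one, each with variance at most $|I|v$. As $n|I|v\ge1$, Rosenthal's inequality gives
$$E|\xi(I)|^r\le C(|I|v/n)^{r/2},\qquad r=\max(p,2).$$
Conditionally on the $U_i$, the masses of $\xi$ in $I$ are independent and centred. Doob's inequality therefore gives the same bound for the supremum over subintervals of $I$. Lengths up to four are handled by covering with unit intervals. Grouping the intervals in the definition of $M$ by dyadic length, we find
$$(EM^r)^{1/r}\le C\sum_{k\ge0}(2^kh)^{-1}(2^khv/n)^{1/2}\le Ch\delta\sqrt v .$$
We also have $(E\rho^r)^{1/r}\le C(h/n)^{1/2}$. To see this, treat each half of $W$ separately, using Rosenthal's inequality for the number of points and the DKW inequality conditionally on that number.

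Now work on $\mathcal A_h$. Integration by parts gives
$$\check f_h(t)-f_h(t)=\int K_h'(t-x)(\check F-F)(x)\,dx.$$
By (i), the supremum norm and the variation of $\check F-F$ on $W$ are at most $C(\mu+M)$. Replacing $dx$ by $d\nu$ therefore changes the integral by at most $Ch^{-2}\rho(\mu+M)$. Using (4), we obtain
$$\check f_h(t)-f_h(t)=\int K_h'(t-x)\,d\xi(x)-\int K_h''(t-x)D(x)\,dx+O\big(h^{-2}\rho(\mu+M)\big).\tag{7}$$
In case (b), both integrals are $O(M/h)$. In case (a), $\check f_h(t)=0$ and $|f_h(t)|\le CM/h$. Since $\rho\le h/2$, in either case
$$|\check f_h(t)-f_h(t)|\le C(M/h+h^{-2}\rho\mu).$$
The moment bounds above, together with $\mu\le\sqrt v$, finish the proof. □

PROOF OF THEOREM 2. (i) We always have $\|\check f_h-f_h\|_p^p\le Ch^{1-p}$. By (6), the event $\mathcal A_h^c$ therefore contributes at most $Cn^{-p/2}\le Cs(h)^p$. From now on we restrict to $\mathcal A_h$.

Write $T=T_h$ and $v=H(T)$. Then $v=\delta^2T^2\ge1/(nh)$. For $|t|\le T+2$, apply Lemma 2(iii) with $H((|t|-2)_+)$ in place of $v$. This region contributes at most
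$$C\delta^p\Big(2+\int_0^TH^{p/2}\Big)\le Cs(h)^p.$$

For $t\ge T+2$, Lemma 2(iii) applies with $v$ itself. The resulting bound is not integrable over a half-line, so we use it only near certain quantiles. Put
$$\tau=h\delta\sqrt v=hv/T.$$
Since $1-F(T+2)\le v$, there are points $T+2=t_0<\dots<t_J<t_{J+1}=\infty$ with
$$F(t_{j+1})-F(t_j)\le\tau,\qquad J\le T/h .$$
The points $t\ge t_0$ within distance $2h$ of some $t_j$ form a set of measure at most $8T$. This set contributes at most $CT\delta^pv^{p/2}$.

On a remaining interval $[t_j+2h,t_{j+1}-2h]$, the functions $\check f_h$ and $f_h$ involve only the mass in $(t_j+h,t_{j+1}-h)$. Under $F$ this mass is at most $\tau$. By Lemma 2(i), under $\check F$ it is at most
$$\tau+2M_h(t_j)+2M_h(t_{j+1}),\qquad\text{where }M_h(\infty)=0.$$
Young's inequality and Lemma 2(iii) bound the expected contribution of this interval by
$$Ch^{1-p}\tau^p=Ch\delta^pv^{p/2}.$$
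There are at most $2T/h$ such intervals. The right tail thus contributes at most $CT\delta^pv^{p/2}\le Cs(h)^p$. The left tail is treated in the same way.

(ii) We use Lemma 2(iii) with $v=1$. The remainder in (7) is $o_p(\delta)$, since $h^{-2}\rho=O_p(\delta)$ and $\mu+M=o_p(1)$. Moreover $F(t+h)-F(t-h)\ge ch$ and $M=O_p(h\delta)$, so alternative (b) holds with probability tending to one.

Choose $h'$ with $h'/h\to0$ and $nh'^3\to\infty$. Let $B$ be the set of $x\in W$ at which
$$F(x+h')-F(x-h')\le4M_{h'}(x).$$
Markov's inequality gives $E|B|\le Ch(nh'^3)^{-1/2}=o(h)$. On $\mathcal A_{h'}$, Lemma 2(ii) at scale $h'$ gives $D(x)\le10h'M_{h'}(x)$ for $x\in W\setminus B$. Hence, with probability tending to one,
$$\Big|\int K_h''(t-x)D(x)\,dx\Big|\le Ch^{-3}\Big(h'\int_WM_{h'}(x)\,dx+hM|B|\Big)=o_p(\delta).$$
The first term of (7) is a sum of $n$ independent centred variables bounded by $C/(nh^2)=o(\delta)$. For $h<1/2$ its variance is $n^{-1}\int K_h'(t-x)^2F(x)\{1-F(x)\}\,dx$. Lindeberg's theorem gives the result. □

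## 5 Lower bounds

We perturb $F$ by a periodic function multiplied by a slowly changing envelope. The spectrum of such a perturbation lies near the zeros of the error characteristic function. This principle also underlies the lower bounds of HALL and MEISTER (2007) and BELOMESTNY and GOLDENSHLUGER (2021).

Fix a $C^\infty$ probability density $\varphi$ that is positive on $(0,1)$ and zero elsewhere. Put $\varphi_T(x)=T^{-1}\varphi(x/T)$ and $L_0=2[\varphi]_\beta$. Every mixture of the $\varphi_T$ with $T\ge1$ has seminorm at most $L_0/2$.

Fix nonzero $C^\infty$ functions $\chi$ and $\psi$ with supports in $[1/2,3/4]$ and $(0,1)$, respectively. For $T\ge1$ and integers $0\le k<N$, define
$$\psi_k(x)=\sum_{j\in\mathbb Z}\psi(N(x-j)-k),\qquad\Phi_{T,k}(x)=\chi(x/T)\psi_k(x).$$
For fixed $T$, the $\Phi_{T,k}$ have disjoint supports in $[T/2,3T/4]$, each of measure at most $CT/N$. They satisfy $|\Phi_{T,k}^{(j)}|\le C_jN^j$.

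LEMMA 3. *There is a constant $N_0$ such that the following hold for $N\ge N_0$.*

*(i) $\sum_k\|\Phi_{T,k}'\|_p^p\ge cN^pT$. If also $T\ge N_0$, then $\|\Phi_{T,k}'\|_2^2\ge cNT$ for each $k$.*

*(ii) For fixed $T$, the functions $\nabla\Phi_{T,k}$ have disjoint supports and integral zero. If $f\ge m\varphi_T$ with $m>0$, then*
$$\int\frac{(\nabla\Phi_{T,k})^2}{g_f}\le\frac C{mN}.$$

PROOF. Consider first the term $\chi(x/T)\psi_k'(x)$ of $\Phi_{T,k}'$. It satisfies both bounds in (i), because $|\chi(x/T)|\ge c$ on an interval of length $cT$. The other term has norm smaller by a factor $O(1/(NT))$. This proves (i).

By periodicity,
$$\nabla\Phi_{T,k}(z)=\psi_k(z)\{\chi(z/T)-\chi((z-1)/T)\}.$$
This gives the disjointness, and the integral of any difference $\nabla\Phi_{T,k}$ is zero. The function is bounded by $C/T$ and is supported on a set of measure at most $CT/N$. On that set, $z$ or $z-1$ lies in $[T/2,3T/4]$. Since $\varphi_T\ge c/T$ on $[T/4,7T/8]$, we have $g_f(z)\ge cm/T$ there. The bound in (ii) follows. □

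PROOF OF THEOREM 1. Let $h=h_n$. Taylor's formula, Minkowski's inequality and (K) give $\|f_h-f\|_p\le CLh^\beta$ on $\mathcal F$. Together with Theorem 2(i), this proves the upper bound.

For the lower bound we select a set $\mathcal T\subset\{1,2,4,\dots\}$ of scales. Start with the largest power of two not exceeding $T_h$. Having selected $T$, select the largest power of two $T'\ge1$ with $H(T')\ge2H(T)$, and stop if there is none. Geometric summation gives
$$\sum_{T\in\mathcal T,\,T>x}H(T)\le2H(x),\qquad \sum_{T\in\mathcal T}TH(T)^{p/2}\asymp\int_0^{T_h}H^{p/2}.\tag{8}$$
For the second relation, compare the integral with the sum over all powers of two in $[1,T_h]$. At each omitted scale, $H$ is less than twice its value at the next larger selected scale.

Put $m_T=H(T)/2$, $N=\lceil N_0/h\rceil$ and $a_T=\varepsilon h\delta\sqrt{H(T)}$, with $\varepsilon$ a small constant. For $\sigma_{T,k}\in\{0,1\}$, define
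$$f_0=\Big(1-\sum_{\mathcal T}m_T\Big)\varphi+\sum_{\mathcal T}m_T\varphi_T,\qquad f_\sigma=f_0+\sum_{T\in\mathcal T}\sum_{k=0}^{N-1}\sigma_{T,k}\,a_T\Phi_{T,k}'.$$
All the perturbations have disjoint supports. We check that $f_\sigma\in\mathcal F$.

For $T\le T_h$ we have $\delta T\le\sqrt{H(T)}$, so
$$|a_T\Phi'_{T,k}|\le C\varepsilon\delta\sqrt{H(T)}\le C\varepsilon H(T)/T.$$
For small $\varepsilon$ this implies $|a_T\Phi_{T,k}'|\le m_T\varphi_T/2$. The component of $f_\sigma$ at scale $T$ is thus at least $m_T\varphi_T/2$, has mass $m_T$, and is supported in $[0,T]$. By (8), $f_\sigma$ is a density on $[0,\infty)$ satisfying (2). Also by (8),
$$\|(f_\sigma-f_0)^{(j)}\|_p\le C_j\varepsilon h^{-j}s(h)=C_j\varepsilon h^{\beta-j}.$$
Hence (1) gives $[f_\sigma]_\beta\le L$ for small $\varepsilon$.

If $\sigma$ and $\sigma'$ differ only in coordinate $(T,k)$, Lemma 3(ii) yields
$$\int\frac{(g_{f_\sigma}-g_{f_{\sigma'}})^2}{g_{f_\sigma}}\le\frac{Ca_T^2}{m_TN}\le\frac{C\varepsilon^2}n\le\frac1n .$$
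The $\chi^2$ divergence between the two laws of the sample is then at most $e-1$. So the sum of the error probabilities of any test between them is bounded below. Assouad's argument (TSYBAKOV, 2009, Section 2.7), applied on the disjoint supports, gives
$$R_n^p\ge c\sum_{T,k}\|a_T\Phi_{T,k}'\|_p^p\ge c\,\delta^p\sum_{\mathcal T}TH(T)^{p/2}\ge c\,s(h)^p=c\,h^{\beta p}.\qquad\square$$

An estimator is *linear* if it has the form $n^{-1}\sum_i\Lambda_n(x,Z_i)$, with $\Lambda_n$ nonrandom and measurable. This covers the inverse kernel estimator of Groeneboom and Jongbloed, as well as Fourier and ridge estimators with deterministic tuning. Linear density estimators are known to be suboptimal when the loss has a larger integrability index than the smoothness constraint (DONOHO *et al.*, 1996). Here they fail even though both indices equal two.

THEOREM 3. *Let $p=2$, $L\ge L_0$ and $H(x)=\min(1,x^{-q})$ with $0\le q<1$. Put $\kappa=(1-q)/(1+2q)$. For all large $n$, every linear estimator $f_n$ satisfies*
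$$\sup_{f\in\mathcal F}E\|f_n-f\|_2^2\ge c\,n^{-2\beta/\{2\beta+3+(2\beta+1)\kappa\}},$$
*whereas $R_n^2\asymp n^{-2\beta/(2\beta+3+2\beta\kappa)}$.*

PROOF. The last statement is Corollary 1(ii). For the first, take
$$N=\lceil n^{1/\{2\beta+3+(2\beta+1)\kappa\}}\rceil,\quad T=N^{(2\beta+1)/(2q+1)},\quad m=T^{-q}/2,\quad a=\varepsilon m/T .$$
Then
$$a^2NT=\tfrac14\varepsilon^2N^{-2\beta},\qquad mTN^3/n\asymp N^{-2\beta}.\tag{9}$$

Write $\Phi_k=\Phi_{T,k}$. Let $\tilde\psi\ge0$ be smooth, supported in $(-1,2)$ and equal to one on $[0,1]$. Form $\tilde\psi_k$ from it in the same way as $\psi_k$. For a suitable constant $C_1$, the function
$$w_k(x)=C_1aN\varphi(x/T)\tilde\psi_k(x)$$
dominates $a|\Phi_k'|$. For small $\varepsilon$ it satisfies
$$\int w_k\le CaT\le m,\qquad\|(w_k\pm a\Phi_k')^{(j)}\|_2\le C_jaN^{j+1}(T/N)^{1/2}\le C_j\varepsilon N^{j-\beta}.$$
By (1), $\mathcal F$ therefore contains
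$$f_k^\pm=\Big(1-\int w_k\Big)\varphi+w_k\pm a\Phi_k'\qquad\text{and}\qquad f_0=(1-m)\varphi+m\varphi_T .$$

Let $r^2<\infty$ be the maximal risk of a linear estimator, and put
$$B_k(x)=a\int\Lambda_n(x,z)\nabla\Phi_k(z)\,dz .$$
The biases at $f_k^+$ and $f_k^-$ have norm at most $r$. Subtracting them gives $\|B_k-a\Phi_k'\|_2\le r$.

If $r\ge\|a\Phi_k'\|_2/2$ for some $k$, then $r^2\ge cN^{-2\beta}$ by Lemma 3(i) and (9). Otherwise $\|B_k\|_2^2\ge ca^2NT$ for all $k$. The functions $\nabla\Phi_k/g_{f_0}$ are centred and orthogonal in $L_2(g_{f_0})$. Bessel's inequality and Lemma 3(ii) then give
$$nr^2\ge\int\operatorname{var}_{f_0}\Lambda_n(x,Z_1)\,dx\ge\sum_{k=0}^{N-1}\frac{\|B_k\|_2^2}{a^2\int(\nabla\Phi_k)^2/g_{f_0}}\ge c\,mTN^3 .$$
By (9), again $r^2\ge cN^{-2\beta}$. □

## 6 The exact constant for light tails

For light tails only the constant can be improved. We determine the best one, in the manner of PINSKER (1980) and of the local version in GOLUBEV (1991). Let $\beta\ge1$ be an integer, and let the density $f_0$ satisfy the following condition.

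**(F)** $f_0$ has a finite first moment and is continuous and positive on the interval $I_0=\{x:0<F_0(x)<1\}$.

This covers the densities for which Groeneboom and Jongbloed analyse the smoothed MLE, as well as their exponential example. Put $V=\int F_0(1-F_0)$. For $L,\eta>0$, let $\mathcal U$ be the set of densities $f$ with
$$\|(f-f_0)^{(\beta)}\|_2\le L,\qquad\int|F-F_0|\le\eta .$$
Let $r_n^2$ be the minimax MISE over $\mathcal U$, and define
$$\mathcal P(V)=\frac{2\beta+3}3\,L^{6/(2\beta+3)}\Big\{\frac{\beta V}{\pi(\beta+3)(2\beta+3)}\Big\}^{2\beta/(2\beta+3)} .$$

THEOREM 4. *Under* (F), *for integer $\beta\ge1$ and all $L,\eta>0$,*
$$\mathcal P(V)\le\liminf_{n\to\infty}n^{2\beta/(2\beta+3)}r_n^2\le\limsup_{n\to\infty}n^{2\beta/(2\beta+3)}r_n^2\le\mathcal P(V+\eta).$$

REMARK. For $\beta=2$ and the biweight kernel, integrate the asymptotic squared bias and variance of the smoothed MLE. With $\|f''\|_2=L$ this gives
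$$\frac{L^2h^4}{196}+\frac{15V}{7nh^3}.$$
The minimum of this expression over $h$ is approximately $1.35\,\mathcal P(V)n^{-4/7}$. The lower bound thus lies about 26% below it.

PROOF. Define $h$ by
$$L^2h^{2\beta}=\frac V{\pi nh^3}\int_0^1x^{\beta+2}(1-x^\beta)\,dx.\tag{10}$$
Direct calculation gives
$$L^2h^{2\beta}+\frac V{\pi nh^3}\int_0^1x^2(1-x^\beta)^2dx=\frac V{\pi nh^3}\int_0^1x^2(1-x^\beta)\,dx=\mathcal P(V)n^{-2\beta/(2\beta+3)}.\tag{11}$$

*Upper bound.* In this part let $K$ have Fourier transform $\hat K(\omega)=(1-|\omega|^\beta)_+$. Let $\xi_0$ be the measure $\xi$ of Section 3 with $F_0$ in place of $F$, and use the estimator $f_0+K_h'*\xi_0$. Its mean is $f_0+K_h*(f-f_0)$, so its integrated squared bias is at most $L^2h^{2\beta}$.

Put $c_j=1\{X_1\le U_1+j\}-F_0(U_1+j)$. By Plancherel's identity and periodisation, the integrated variance is at most
$$\frac1n\,E\sum_jc_j^2\ \cdot\ \sup_\omega\sum_{k\in\mathbb Z}(\omega+2\pi k)^2\hat K\big(h(\omega+2\pi k)\big)^2 .$$
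By Riemann summation, the supremum is $(1+o(1))(\pi h^3)^{-1}\int_0^1x^2(1-x^\beta)^2dx$. Also,
$$E\sum_jc_j^2=V+\int(F-F_0)(1-2F_0)\le V+\eta.$$
Now apply (10) and (11) with $V+\eta$ in place of $V$.

*Lower bound.* Fix $\varepsilon\in(0,1)$. We first construct finitely many smooth functions $A_l$, with compact support in $I_0$, such that
$$V-\varepsilon\le\sum_l\|A_l\|_2^2\le V,\qquad\sum_{j\in\mathbb Z}\frac{\{\sum_lb_l\nabla A_l(u+j)\}^2}{g_{f_0}(u+j)}\le\sum_lb_l^2\tag{12}$$
for all $u$ and all real $b_l$, with $0/0=0$.

Take $[\alpha,\alpha']\subset I_0$. For $u\in[0,1)$, let $y_1<\dots<y_d$ be the points of $u+\mathbb Z$ in this interval, if there are any. Set $y_0=y_1-1$ and $y_{d+1}=y_d+1$. Let $Q_u$ be the matrix of the quadratic form
$$\sum_{j=1}^{d+1}\frac{(a_j-a_{j-1})^2}{F_0(y_j)-F_0(y_{j-1})},\qquad a_0=a_{d+1}=0 .$$
Then $Q_u^{-1}$ is the covariance matrix, at the times $F_0(y_j)$, of a Brownian bridge on $[F_0(y_0),F_0(y_{d+1})]$. Hence $\int_0^1\operatorname{tr}Q_u^{-1}\,du$ increases to $V$ as $[\alpha,\alpha']$ exhausts $I_0$.

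Put $A_l(y_j)=(Q_u^{-1/2})_{jl}$ for $1\le j,l\le d$, and $A_l=0$ otherwise. For a large enough interval, these bounded, piecewise continuous functions satisfy (12) with $\varepsilon/2$. To make them smooth, first multiply them by a periodic cutoff that vanishes near $0$, $\alpha$ and $\alpha'$ modulo one. Then approximate uniformly by smooth functions and shrink by a factor close to one. Since $g_{f_0}$ is bounded away from zero on $[\alpha,\alpha'+1]$, we obtain (12).

Let $e_k$ run through the functions $\sqrt2\cos\omega x$ and $\sqrt2\sin\omega x$ with $\omega\in2\pi\mathbb N$ and $\varepsilon<h\omega<1$. Write $\omega_k$ for the frequency of $e_k$, and define
$$f_\theta=f_0+\sum_{l,k}\theta_{lk}(A_le_k)',\qquad \sigma_k^2=(1-\varepsilon)\,n^{-1}\{(h\omega_k)^{-\beta}-1\}.$$
Let the $\theta_{lk}/\sigma_k$ be independent, with a fixed smooth density supported on a compact interval. Choose this density to have mean zero, variance one and Fisher information at most $1+\varepsilon$.

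There are $O(1/h)$ parameters, each of size $O(n^{-1/2})$. Therefore $\|f_\theta-f_0\|_\infty=O(h^{\beta-1/2})\to0$. For large $n$, every $f_\theta$ is a density with $\int|F_\theta-F_0|\le\eta$, and $g_{f_\theta}/g_{f_0}\to1$ uniformly. Leibniz's rule and the Riemann–Lebesgue lemma give
$$\|(A_le_k)^{(j)}\|_2^2=\omega_k^{2j}\{\|A_l\|_2^2+o(1)\},\qquad\|(f_\theta-f_0)^{(j)}\|_2^2\le Ch^{-2j-2}|\theta|^2,\tag{13}$$
the first relation holding uniformly in $k$.

By (10), (12) and (13), the quadratic form $\|(f_\theta-f_0)^{(\beta)}\|_2^2$ has mean at most $(1-\varepsilon+o(1))L^2$. Its matrix has dimension $O(1/h)$ and operator norm $O(h^{-2\beta-2})$. Its variance is thus $O(h^{-4\beta-5}n^{-2})=O(h)$, and so $P(f_\theta\notin\mathcal U)\to0$.

Project any estimator in $L_2$ onto the compact convex set of all possible $f_\theta$, and write the result as $f_{\hat\theta}$. This does not increase its loss at any $f_\theta$. By (13), the loss is now always $O(1/(nh^3))$. It follows that $r_n^2$ is at least the Bayes risk minus $o(1/(nh^3))$.

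The $e_k$ are periodic and orthonormal on $[0,1]$. By (12), the Fisher information matrix $\mathcal I(\theta)$ of one observation is therefore at most $1+o(1)$ times the identity. The matrix form of the inequality of VAN TREES (1968) states that
$$E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq\{nE\,\mathcal I(\theta)+\mathcal J\}^{-1},$$
where $\mathcal J$ is the information matrix of the prior. The loss is a nonnegative quadratic form in $\hat\theta-\theta$. For large $n$, the Bayes risk is consequently at least
$$\sum_{l,k}\frac{\|(A_le_k)'\|_2^2}{(1+\varepsilon)(n+\sigma_k^{-2})}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{V-\varepsilon+o(1)}{\pi nh^3}\int_\varepsilon^1x^2(1-x^\beta)\,dx .$$
Let $\varepsilon\downarrow0$ and use (11). □

## 7 Concluding remarks

Formula (3) has a simple reading. At distance $x$ from the origin, the stochastic error of a kernel estimator has order $\delta\sqrt{H(x)}$, whereas the average height of the density there is at most of order $H(x)/x$. The two meet at $T_h$. Up to that point no estimator can avoid the stochastic error in the worst case. Beyond it, the monotonicity of $\check F$ prevents further error from accumulating.

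Some questions remain. Our bandwidth depends on $\beta$, $p$ and $H$, and we have not studied a data-driven choice. The upper bound in Theorem 4 uses an estimator that depends on the centre $f_0$. Finally, Theorem 2 concerns the pooled isotonic estimator. We make no claim about the global risk of the smoothed MLE itself when the support is longer than one.
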